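\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\title{Bounds for the Bregman divergence at the best base point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Xu--Roach inequalities bound the Bregman divergence of a norm power uniformly in the base point. We ask how much can be gained by choosing the base point and the distance well. Every infinite-dimensional Banach space has an equivalent norm for which, at every base point and every small distance, neither bound beats the exponents given by martingale type and cotype, up to an arbitrarily slowly varying factor. When these exponents are attained, we characterize the spaces in which the factor can be removed. This extends the alternative between Asplund spaces and spaces with a rough norm to exponents greater than one.
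\end{abstract}

\section{Introduction}

Let $F$ be a convex function on a Banach space $X$ and $\xi\in\partial F(x)$. The Bregman divergence $\Delta_F^\xi(y,x)=F(y)-F(x)-\xi(y-x)$ is a standard error measure in optimization and inverse problems, and one often has to compare it with $\norm{y-x}$. For norm powers this is done by the inequalities of Xu and Roach \cite{XR}. Sprung \cite{Sp} derived them from two moduli attached to a single base point,
\begin{align}\label{eq:moduli}
\rho_{F,x}^\xi(\tau)=\sup_{\norm{y-x}=\tau}\Delta_F^\xi(y,x),\qquad
\delta_{F,x}^\xi(\tau)=\inf_{\norm{y-x}=\tau}\Delta_F^\xi(y,x).
\end{align}
His main theorem and its converses describe these moduli at the worst point of the unit sphere. A convergence proof, however, often uses only one base point. So what happens at the best point?

Let $s_X$ be the supremum of the power types of smoothness of equivalent norms on $X$, and $r_X$ the infimum of their power types of convexity. By Pisier's theorem \cite{Pi} these are the martingale type and cotype indices. It follows from the work of Borwein and Preiss \cite{BP} that, for $s<s_X$ and $r>r_X$, the square of any equivalent norm has nonzero points with $\rho=O(\tau^s)$ and nonzero points with $\delta\ge c\tau^r$. One might hope that a well chosen point always does better, at least along a sequence of distances. After all, continuous convex functions on reflexive spaces have points of Fr\'echet differentiability even if there is no uniformly smooth norm.

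Our main result, Theorem \ref{thm:main}, rules this out. If $X$ is infinite-dimensional and $\phi(\tau)=o(\tau^{s_X})$, $\tau^{r_X}=o(\psi(\tau))$, then for the powers of a single equivalent norm
\[
\rho_{F,x}^\xi(\tau)\ge\phi(\tau),\qquad \delta_{F,x}^\xi(\tau)\le\psi(\tau)
\]
at \emph{all} points of the sphere and \emph{all} small $\tau$. Theorem \ref{thm:critical} treats the critical exponent. An $s$-smooth space either has a norm with $\rho\ge c\tau^s$ at all points and all small distances, or every continuous convex function on it has a dense set of points with $\rho=o(\tau^s)$. There is a dual alternative for $\delta$. Both cases occur, even for spaces with the same finite-dimensional structure.

For $s=1$ this alternative is the classical one between rough norms and Asplund spaces \cite{LW,JZ}. Good points of arbitrary norms on superreflexive spaces were studied by Finet \cite{Fi}. Deville, Godefroy and Zizler \cite{DGZa} obtained renormings from pointwise bounds assumed at every point. Lancien \cite{La} and Raja \cite{Ra} related the best moduli of convexity to the removal of slices of a fixed diameter. Fabian \cite{Fa} characterized Hilbert spaces, up to isomorphism, by the existence of points with $\rho=O(\tau^2)$ for convex functions on $X$ and $X^*$. The quadratic case of Claims 1 and 2 in Theorem \ref{thm:critical} is close to his work, and we claim no priority for it. To our knowledge, Theorem \ref{thm:main} and the alternative for $s>1$ are new.

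The method is to build convex sets all of whose slices are wide compared with their depth. Adding such a set to the unit ball makes the norm flat everywhere, and adding one to the dual ball makes it rough everywhere. The unit balls of the spaces $\ell_q^n$ given by the Maurey--Pisier theorem \cite{MP} are sets of this kind. But they only reach the Rademacher indices, which can differ from ours \cite{Ja}. We use martingale trees instead, and show that a tree which is almost extremal for one step length also controls the larger distances.

Section \ref{sec:tools} collects the known facts that we use. Section \ref{sec:flat} constructs the sets, and Section \ref{sec:norms} turns them into norms.

\section{Tools from renorming theory}\label{sec:tools}

All spaces are real. $X$ is an infinite-dimensional Banach space, $Y$ is a Banach space of dimension at least two, and $B_Y$ is its closed unit ball. A norm is \emph{$s$-smooth} if its modulus of smoothness is $O(\tau^s)$, and \emph{$r$-convex} if its modulus of convexity is at least $c\eps^r$. We put $s_Y=1$ and $r_Y=\infty$ if no equivalent norms with $s>1$ or $r<\infty$ exist. This happens exactly if $Y$ is not superreflexive \cite{Pi}. We read $1/\infty$ as $0$.

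By the duality of the two moduli \cite[Ch.~1.e]{LT} we have
\[
1/s_X+1/r_{X^*}=1.
\]
If $Z\subset X$ is closed and of finite codimension, then $X$ is isomorphic to $Z\oplus\ell_2^m$, and so $r_Z=r_X$.

We need three facts from \cite[Props.~3.7, 3.9, Cor.~4.5]{Sp}. For convex $F$ and $\xi\in\partial F(x)$, the moduli \eqref{eq:moduli} divided by $\tau$ are nondecreasing. They are linked through the convex conjugate by
\begin{align}\label{eq:dual}
\rho_{F^*,\xi}^x(\tau)=\sup_{\eps\ge0}\big[\eps\tau-\delta_{F,x}^\xi(\eps)\big].
\end{align}
Finally, if the norm is $r$-convex and $F=\norm{\cdot}^p$ with $p>1$, there is $\kappa>0$ with
\begin{align}\label{eq:XR}
\Delta_F^\xi(y,x)\ge\kappa\max\{\norm x,\norm y\}^{p-r}\norm{y-x}^r,\qquad x\ne y.
\end{align}
The result of \cite{BP} quoted above is the following. If $X$ has an equivalent $s$-smooth norm, $1<s\le2$, then every continuous convex $F\colon X\to\R$ satisfies $\rho_{F,x}^\xi(\tau)=O(\tau^s)$ on a dense set of points $x$.

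A \emph{tree in $B_Y$} is a family of points $y_t\in B_Y$ indexed by a finite rooted tree, in which each node $t$ is either a leaf or has two children with points $y_t\pm d_t$. The \emph{walk} on the tree moves to each child with probability $1/2$ until it reaches a leaf. Its positions form a martingale. We write $\E\sum\norm{d}^r$ for the expected sum over the steps of the walk from the root.

The next lemma is a form of Pisier's renorming theorem \cite{Pi}. We include the proof because only bounded martingales occur in the hypothesis. For the passage from a function to a norm compare \cite{BGHV}.

\begin{lem}\label{lem:pisier}
Let $r\ge2$ and $V>0$. If $\E\sum\norm d^r\le V$ for all trees in $B_Y$, then $Y$ has an equivalent $r$-convex norm.
\end{lem}
\begin{proof}
Let $v(y)\in[0,V]$ be the supremum of $\E\sum\norm d^r$ over the trees in $B_Y$ with root point $y$. The function $v$ is even, and joining two trees gives
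\[
v(y)\ge\tfrac12\big(v(y+d)+v(y-d)\big)+\norm d^r,\qquad y\pm d\in B_Y.
\]
Thus $v\le v(0)$. Being bounded and midpoint concave, $v$ is concave on the open ball and Lipschitz on $\frac12B_Y$. Put $g(y)=\norm y+(v(0)-v(y))/V$, and let $\Lambda\ge1$ be a Lipschitz constant of $g$ on $\frac12B_Y$. Then $U=\{g\le\frac14\}\subset\frac14B_Y$ is the ball of an equivalent norm. If $y\pm d\in U$, then $g(y)\le\frac14-\norm d^r/V$. Hence $U$ contains the ball of radius $\norm d^r/(V\Lambda)$ around $y$, which is $r$-convexity.
\end{proof}

\section{Moduli of flatness}\label{sec:flat}

\begin{defi}
Let $G\colon Y\to\R\cup\{\infty\}$ be bounded below, with nonempty bounded domain. For $\xi\in Y^*$ and $\eta>0$ define the slice and its diameter by
\[
\Sigma_G(\xi,\eta)=\{y:\xi(y)-G(y)>G^*(\xi)-\eta\},\qquad D_G(\xi,\eta)=\operatorname{diam}\Sigma_G(\xi,\eta).
\]
For a nonempty bounded set $K$ we apply this to the function which is $0$ on $K$ and $\infty$ elsewhere, and write $\Sigma_K$, $D_K$. The modulus of flatness of $K$ is
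\[
D_K(\eta)=\inf_{\norm\xi\le1}D_K(\xi,\eta).
\]
\end{defi}

These quantities are nondecreasing in $\eta$. The modulus $D_K(\eta)$ does not change if $Y$ is replaced by a subspace containing $K$. For nonempty bounded $K'$ and $0<\alpha\le1$ we have, at each $(\xi,\eta)$,
\begin{align}\label{eq:rules}
D_{K+K'}\ge D_K,\qquad D_{\alpha K}\ge\alpha D_K,\qquad D_{\overline{\operatorname{conv}}K}\ge D_K.
\end{align}
For the first inequality, add to two points of a slice of $K$ a point of $K'$ where $\xi$ is almost maximal. The other two are immediate.

In particular, any $K\subset RB_Y$ with $R\ge1$ can be \emph{normalized} to the closed convex symmetric set $\frac1{2R}\overline{\operatorname{conv}}(K-K)\subset B_Y$. This costs at most a factor $2R$ in $D_K$.

Functions with wide slices are easier to construct than sets. The next lemma converts the former into the latter.

\begin{lem}\label{lem:hom}
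Let $G$ have its domain in $B_Y$ and $\inf G=0$. Then the closed span of the domain contains a set $K\subset11B_Y$ with the following property. For each $\xi\in B_{Y^*}$ there is $\zeta\in3B_{Y^*}$ such that
\[
D_K(\xi,\eta)\ge D_G(\zeta,\eta)-10\sqrt\eta\qquad\text{for all }0<\eta\le1.
\]
\end{lem}
\begin{proof}
By the Hahn--Banach theorem we may take $Y$ to be the closed span. Shrinking $\xi$ enlarges the slices of a set, so it suffices to treat $\norm\xi=1$. Put
\[
b(y,\mu)=8-G(y)-\tfrac12(\mu-2)^2.
\]
Let $K$ be the union of the balls $\mu y+b(y,\mu)B_Y$ over $\mu\in[1,3]$ and $G(y)\le7$. The radii lie in $[\frac12,8]$, so $K\subset11B_Y$.

The conjugate $G^*$ is $1$-Lipschitz and $G^*(0)=0$. Hence $G^*(\mu\xi)-\frac12(\mu-2)^2$ attains its maximum $m$ over $\mu\in\R$ at some $\lambda\in[1,3]$. Clearly $\sup_K\xi\le8+m$. Set $\zeta=\lambda\xi$ and let $y\in\Sigma_G(\zeta,\eta)$. Then $G(y)<3+3+1=7$, and for all $t\in\R$
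\[
(\lambda+t)\xi(y)-G(y)-\tfrac12(\lambda+t-2)^2\le m<\lambda\xi(y)-G(y)-\tfrac12(\lambda-2)^2+\eta.
\]
Choosing $t=\xi(y)-(\lambda-2)$ gives $|\xi(y)-(\lambda-2)|<\sqrt{2\eta}$. So two points $y,y'$ of this slice satisfy
\[
|G(y)-G(y')|\le\lambda|\xi(y-y')|+\eta\le6\sqrt{2\eta}+\eta\le10\sqrt\eta.
\]
If $u\in B_Y$ and $\xi(u)$ is close enough to $1$, then $\xi$ exceeds $8+m-\eta$ at both $\lambda y+b(y,\lambda)u$ and $\lambda y'+b(y',\lambda)u$. These points therefore lie in $\Sigma_K(\xi,\eta)$. Their distance is at least $\norm{y-y'}-10\sqrt\eta$.
\end{proof}

We now attach a function to a tree in $B_Y$. Give each step a nonnegative cost depending on its length. Let $w_t$ be the expected total cost of the walk started at $t$, and assume $W=\max_tw_t>0$. Define
\[
g_t=7(1-w_t/W),\qquad G(y)=\min\{g_t:y_t=y\},
\]
with $\min\emptyset=\infty$. Then $\inf G=0$ and the domain of $G$ is finite. For $\zeta\in3B_{Y^*}$ define the \emph{excess} of a node by
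\[
e_t=g_t-\zeta(y_t)-\min_v\big(g_v-\zeta(y_v)\big)\ge0.
\]

\begin{lem}\label{lem:tree}
If $e_t<\eta$, then $y_t\in\Sigma_G(\zeta,\eta)$. Every leaf has excess at least $1$. If the walk starts at a node of excess $0$ and is stopped at a stopping time, in the node $\sigma$, then
\[
\E e_\sigma=\frac7W\,\E[\text{cost of the steps taken}].
\]
\end{lem}
\begin{proof}
The first statement follows from the definitions. The minimum in the definition of $e_t$ is at most $3$, whereas $g_t-\zeta(y_t)\ge7-3$ at a leaf. If the walk starts at $t$, then $\E y_\sigma=y_t$, and $w_t-\E w_\sigma$ is the expected cost of the steps taken.
\end{proof}

The following proposition is our substitute for the Maurey--Pisier theorem. Its constant depends neither on the space nor on the range of depths.

\begin{prop}\label{prop:scales}
For each $q\in[2,\infty]$ there is $c_q\in(0,1]$ with the following property. If $r_Y\ge q$ and $0<\eta_0<1$, then there is a finite-dimensional compact convex symmetric set $K\subset B_Y$ with
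\[
D_K(\eta)\ge c_q\,\eta^{1/q}\qquad\text{for }\eta_0\le\eta\le1.
\]
\end{prop}
\begin{proof}
\emph{The case $q=2$.} Let $K$ be the John ellipse of a two-dimensional subspace $E$, so that $K\subset B_E\subset\sqrt2K$. In the Euclidean structure of $K$, each slice with $\norm\xi\le1$ contains a cap of height $\eta$. This cap has Euclidean diameter at least $2\sqrt\eta$. Hence $D_K(\eta)\ge\sqrt\eta$ for all $0<\eta\le1$.

\emph{The case $2<q<\infty$.} Put $\eps_*=200^{-2/(q-2)}$ and $\eps_1=\eps_*\eta_0^{1/q}$, and note that $100\eps_*^q<1$. Choose $a\in(2,q)$ with $\eps_1^{a-q}\le2$.

For a tree $T$ let $n(T,\eps)$ be the expected number of steps of length at least $\eps$ in the walk from the root. Set
\[
M_h=\sup\{\eps^an(T,\eps):\eps>0,\ T\text{ a tree in }B_Y\text{ of height at most }h\}.
\]
All steps have length at most $1$, so $M_h\le h$. On the other hand, the sequence $M_h$ is unbounded. Otherwise, for $a<r<q$, the sums
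\[
\E\sum\norm d^r\le\sum_{j\ge0}2^{-jr}n(T,2^{-j-1})
\]
would be uniformly bounded, and Lemma \ref{lem:pisier} would give $r_Y\le r<q$.

Fix $h$ with $M_h\ge\eps_1^{-q}$. Choose a tree $T$ of height at most $h$ and $\eps_0\le1$ with $\eps_0^an(T,\eps_0)\ge M_h/2$. Give cost $1$ to steps of length at least $\eps_0$ and cost $0$ to the others. Then
\begin{align}\label{eq:W}
W\ge\tfrac12M_h\eps_0^{-a}\ge\tfrac12\eps_1^{-q}.
\end{align}
Let $G$ be the associated function. Fix $\zeta\in3B_{Y^*}$, a node $t$ of excess $0$, and $\eps\in[\eps_1,\eps_*]$.

Run the walk from $t$ until it reaches a leaf or a node that has a child outside $y_t+\eps B_Y$. The nodes that can be visited up to this time form a tree in that ball. After translation and division by $\eps$ it is admissible in the definition of $M_h$. The expected cost so far is therefore at most
\[
M_h(\eps/\eps_0)^a\le2W\eps^a\le4W\eps^q.
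\]
Unless the walk is at a leaf, take one more step. Its cost is at most $1\le2W\eps^q$, by \eqref{eq:W}. Lemma \ref{lem:tree} gives $\E e_\sigma\le42\eps^q$ for the final node $\sigma$.

With probability at least $1/2$, the node $\sigma$ is a leaf or lies outside the ball. Some node of this kind thus has excess at most $84\eps^q<1$. It cannot be a leaf, so it lies outside the ball, and $D_G(\zeta,100\eps^q)\ge\eps$. The finite-dimensional set $K$ from Lemma \ref{lem:hom} now satisfies
\[
D_K(100\eps^q)\ge\eps-100\eps^{q/2}\ge\eps/2,\qquad\eps_1\le\eps\le\eps_*.
\]
For $\eta\in[\eta_0,1]$ take $\eps=\eps_*\eta^{1/q}$, so that $100\eps^q\le\eta$. After normalizing $K$ we obtain the claim with $c_q=\eps_*/44$.

\emph{The case $q=\infty$.} For finite $q\ge4$ the constant just found is at least $c_4$. Use a finite $q\ge4$ with $\eta_0^{1/q}\ge1/2$, and put $c_\infty=c_4/2$.
\end{proof}

If an exponent is not attained by any renorming, a single step of the walk already gives slices that are too wide for it.

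\begin{prop}\label{prop:unattained}
Let $2\le r<\infty$ and assume that $Y$ has no equivalent $r$-convex norm. Then there is a compact convex symmetric set $K\subset\frac12B_Y$ with
\[
\limsup_{\eta\to0}\eta^{-1/r}D_K(\xi,\eta)=\infty\qquad\text{for all }\xi\in B_{Y^*}.
\]
\end{prop}
\begin{proof}
Give a step $d$ the cost $\norm d^r$. By Lemma \ref{lem:pisier} there are trees with arbitrarily large $W\ge15$. For $\zeta\in3B_{Y^*}$ take a deepest node $t$ of excess $0$. It is not a leaf, and the excesses of its children add up to $14\norm{d_t}^r/W$. By the choice of $t$ we have $d_t\ne0$. With $\eta=15\norm{d_t}^r/W\in(0,1]$ this gives
\[
D_G(\zeta,\eta)-10\sqrt\eta\ge2\norm{d_t}-10\sqrt\eta\ge\big(2(W/15)^{1/r}-10\big)\eta^{1/r}.
\]
Lemma \ref{lem:hom} and normalization thus provide compact convex symmetric sets $K_k\subset B_Y$ with $\sup_{\eta\le1}\eta^{-1/r}D_{K_k}(\xi,\eta)\ge4^k$ for all $\xi\in B_{Y^*}$. For $K=\sum_{k\ge2}2^{-k}K_k$ this supremum is infinite by \eqref{eq:rules}. As $D_K$ is bounded, the claim follows.
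\end{proof}

It remains to see what happens if the exponent is attained, but one cannot take $\eta_0=0$ in Proposition \ref{prop:scales}. We use successive perturbations, as in the smooth variational principles \cite{BP,DGZb}.

\begin{prop}\label{prop:alt}
Let $Y$ have an equivalent $r$-convex norm. Then at least one of the following holds.
\begin{enumerate}
\item[(A)] There are a bounded set $K$ and $c>0$ with $D_K(\eta)\ge c\eta^{1/r}$ for all $0<\eta\le1$.
\item[(B)] For every proper lower semicontinuous convex $G$ with bounded domain, there is a dense set of $\xi\in Y^*$ for which some $x$ satisfies $\xi\in\partial G(x)$ and $\delta_{G,x}^\xi(\tau)/\tau^r\to\infty$ as $\tau\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Both statements are invariant under renorming, so let the norm be $r$-convex. Assume that (A) fails. Then $r>2$, since for $r=2$ an ellipse satisfies (A).

\emph{Step 1: Narrow slices.} Let $H$ be bounded below with nonempty domain in $B_Y$, and let $A,\beta>0$. We claim that
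\begin{align}\label{eq:narrow}
D_H(\zeta,A\sigma^r)\le\sigma\qquad\text{for some }\norm\zeta\le\beta\text{ and }0<\sigma\le\beta.
\end{align}
Otherwise $\tilde H=\frac3\beta(H-\inf H)$ satisfies $D_{\tilde H}(\zeta,\eta)\ge(\beta\eta/3A)^{1/r}$ for all $\norm\zeta\le3$ and $\eta\le3A\beta^{r-1}$. As $r>2$, Lemma \ref{lem:hom} gives a set with $D_K(\eta)\ge c\eta^{1/r}$ for small $\eta$. By monotonicity this implies (A).

\emph{Step 2: The perturbation.} Let $G$ be as in (B). After a dilation its domain lies in $B_Y$. Fix $\xi_0\in Y^*$ and $\theta>0$. Let $\kappa$ be the constant in \eqref{eq:XR} for $p=r$, and choose $M\ge2$ with
\[
(r+1)\sum_{i\ge1}(1+i)M^{-i}\le\kappa/2.
\]
Start with $H_0=G-\xi_0$. Given $H_{k-1}$, use \eqref{eq:narrow} to find $\zeta_k$ and $\sigma_k$ such that
\[
\Sigma_k=\Sigma_{H_{k-1}}\big(\zeta_k,(2^rk+2)\sigma_k^r\big)
\]
has diameter at most $\sigma_k$. Pick $y_k\in\Sigma_k$ and put
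\[
P_k(y)=k\min\{\norm{y-y_k},2\sigma_k\}^r,\qquad H_k=H_{k-1}-\zeta_k-P_k.
\]
Since $\beta$ in \eqref{eq:narrow} is arbitrary, we can arrange that $\sigma_{k+1}\le\sigma_k/M$ and
\[
\sum_{j>k}\big(2\norm{\zeta_j}+2^rj\sigma_j^r\big)\le\sigma_k^r\quad(k\ge1),\qquad
\sum_{k\ge1}\big(\norm{\zeta_k}+rk\sigma_k^{r-1}\big)<\theta.
\]
The limit $H=\lim H_k$ is lower semicontinuous and bounded below. It differs from $H_{k-1}-\zeta_k$ by a function whose oscillation on $B_Y$ is at most $(2^rk+1)\sigma_k^r$. Hence $H(y)<\inf H+\sigma_k^r$ implies $y\in\Sigma_k$. Minimizing sequences are therefore Cauchy. So $H$ has a minimizer $x$, and $\norm{x-y_k}\le\sigma_k$ for all $k$.

\emph{Step 3: The modulus at $x$.} Let $\chi_k$ be a subgradient of $k\norm{\cdot-y_k}^r$ at $x$. Then $\norm{\chi_k}\le rk\sigma_k^{r-1}$, so $\xi=\xi_0+\sum_k(\zeta_k+\chi_k)$ satisfies $\norm{\xi-\xi_0}<\theta$. The inequality $H(y)\ge H(x)$ reads
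\[
G(y)-G(x)-\xi(y-x)\ge\sum_jE_j,\qquad E_j=P_j(y)-P_j(x)-\chi_j(y-x).
\]
Let $\tau=\norm{y-x}$. If $\tau\le\sigma_j$, the truncation in $P_j$ is inactive and $E_j\ge\kappa j\tau^r$ by \eqref{eq:XR}. If $\tau>\sigma_j$, then $E_j\ge-(r+1)j\sigma_j^{r-1}\tau$.

For $M\sigma_{k+1}\le\tau\le\sigma_k$ we have $\sigma_{k+i}\le M^{-i}\tau$ for all $i\ge1$, and therefore
\[
G(y)-G(x)-\xi(y-x)\ge\kappa k\tau^r-(r+1)\tau^r\sum_{i\ge1}(k+i)M^{-i}\ge\tfrac12\kappa k\tau^r.
\]
The left side is convex in $y$, vanishes at $x$, and is positive on arbitrarily small spheres around $x$. Thus $\xi\in\partial G(x)$. In the remaining range $\sigma_{k+1}\le\tau\le M\sigma_{k+1}$, monotonicity gives
\[
\delta_{G,x}^\xi(\tau)\ge\delta_{G,x}^\xi(\sigma_{k+1})\ge\tfrac12\kappa kM^{-r}\tau^r.
\]
Since $k\to\infty$ as $\tau\to0$, this proves (B).
\end{proof}

\section{Application to equivalent norms}\label{sec:norms}

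Let $N$ be an equivalent norm on $X$. We say that a statement holds \emph{at every base point of $N$} if it holds for $F=\frac1pN^p$ with any $p\ge1$, for all $x$ with $N(x)=1$, and for all $\xi\in\partial F(x)=\partial N(x)$. Other nonzero points are covered by homogeneity \cite[Prop.~3.6]{Sp}.

Distances in \eqref{eq:moduli} are measured in the original norm. Measuring them in $N$ changes $\tau$ by a bounded factor, which does not affect the two theorems below.

\begin{lem}\label{lem:norm}
Let $0<\alpha\le\frac12$. Let $K\subset\alpha B_X$ and $L\subset\alpha B_{X^*}$ be nonempty weakly compact convex symmetric sets such that all functionals in $L$ vanish on $K$. Then there is a norm $N$ with $(1+\alpha)^{-1}\norm\cdot\le N\le(1+\alpha)\norm\cdot$ such that, at every base point of $N$ and for all $\tau,\eta>0$,
\begin{align}
\tau D_L(x/2,\eta)\ge6\eta\quad&\Longrightarrow\quad\rho_{F,x}^\xi(\tau)\ge\eta,\label{eq:rough}\\
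D_K(\xi/2,\eta)>4\tau\quad&\Longrightarrow\quad\delta_{F,x}^\xi(\tau)\le2\eta.\label{eq:flat}
\end{align}
Here $x/2$ and $\xi/2$ have norm at most $1$.
\end{lem}
\begin{proof}
Let $N_1$ be the norm with closed unit ball $B_X+K$. Put $h(x)=\sup_{\zeta\in L}\zeta(x)$ and $N=N_1+h$. The bounds on $N$, $\norm x$ and $\norm\xi$ follow from $(1+\alpha)^{-1}\norm\cdot\le N_1\le\norm\cdot$ and $0\le h\le\alpha\norm\cdot$.

If $\zeta,\zeta'\in\Sigma_L(x/2,\eta)$ and $\norm z=\tau$, then
\[
h(x+z)+h(x-z)-2h(x)\ge(\zeta-\zeta')(z)-4\eta.
\]
The same expression for $N_1$ is nonnegative. Also $\Delta_F^\xi(\cdot,x)\ge\Delta_N^\xi(\cdot,x)$, because $(t^p-1)/p\ge t-1$. Taking suprema gives $2\rho_{F,x}^\xi(\tau)\ge\tau D_L(x/2,\eta)-4\eta$, which proves \eqref{eq:rough}.

Since $h\le\frac34N_1$, the number $t=N_1(x)$ lies in $[\frac12,1]$. Write $x=t(u+k)$ with $u\in B_X$ and $k\in K$. Under the hypothesis of \eqref{eq:flat} there is $k'\in\Sigma_K(\xi/2,\eta)$ with $\norm{k'-k}>2\tau$. The point $y=t(u+k')$ satisfies $\norm{y-x}>\tau$ and $N_1(y)\le N_1(x)$. Moreover $h(y)=h(x)$, as $L$ vanishes on $K$. Thus $F(y)\le F(x)$ and
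\[
\Delta_F^\xi(y,x)\le t\,\xi(k-k')\le2\eta.
\]
Monotonicity of $\delta_{F,x}^\xi$ gives \eqref{eq:flat}.
\end{proof}

\begin{thm}\label{thm:main}
Let $\phi,\psi\colon(0,1]\to(0,\infty)$, with $\psi$ nondecreasing, satisfy
\[
\phi(\tau)=o(\tau^{s_X}),\qquad\tau=o\big(\psi(\tau)^{1/r_X}\big)\qquad\text{as }\tau\to0.
\]
(The second condition is void if $r_X=\infty$.) For each $\alpha>0$ there are a norm $N$ with $(1+\alpha)^{-1}\norm\cdot\le N\le(1+\alpha)\norm\cdot$ and a number $\bar\tau>0$ such that, at every base point of $N$,
\[
\rho_{F,x}^\xi(\tau)\ge\phi(\tau)\quad\text{and}\quad\delta_{F,x}^\xi(\tau)\le\psi(\tau)\qquad\text{for all }0<\tau\le\bar\tau.
\]
\end{thm}
\begin{proof}
We may assume $\alpha\le\frac12$ and $\psi\le1$. Write $s=s_X$, $r=r_X$, $q=r_{X^*}$ and $b_k=\alpha2^{-k}\min\{c_r,c_q\}$. Choose $1\ge\tau_1>\tau_2>\dots\to0$ such that
\[
\phi(\tau)\le(b_k\tau/6)^s\quad\text{and}\quad b_k(\psi(\tau)/2)^{1/r}>4\tau\qquad\text{for }\tau\le\tau_k.
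\]
Put $\eta_k=\min\{(b_k\tau_{k+1}/6)^s,\ \psi(\tau_{k+1})/2\}$.

We choose sets $K_1,L_1,K_2,L_2,\dots$ in turn by Proposition \ref{prop:scales}, with $\eta_0=\eta_k$ at stage $k$. The set $K_k$ is taken in the subspace of $X$ on which $L_1,\dots,L_{k-1}$ vanish. The set $L_k$ is taken in the annihilator of $K_1,\dots,K_k$ in $X^*$. These subspaces have finite codimension, so their indices are still $r$ and $q$. The compact sets
\[
K=\alpha\sum_{k\ge1}2^{-k}K_k,\qquad L=\alpha\sum_{k\ge1}2^{-k}L_k
\]
satisfy the hypotheses of Lemma \ref{lem:norm}. By \eqref{eq:rules},
\[
D_K(\eta)\ge b_k\eta^{1/r},\qquad D_L(\eta)\ge b_k\eta^{1-1/s}\qquad\text{for }\eta_k\le\eta\le1.
\]

Let $N$ be the resulting norm, and let $\tau_{k+1}\le\tau\le\tau_k$. For $\eta=(b_k\tau/6)^s\in[\eta_k,1]$ we have $\tau D_L(\eta)\ge6\eta$. So \eqref{eq:rough} gives $\rho_{F,x}^\xi(\tau)\ge\eta\ge\phi(\tau)$. For $\eta=\psi(\tau)/2\in[\eta_k,1]$ we have $D_K(\eta)>4\tau$. So \eqref{eq:flat} gives $\delta_{F,x}^\xi(\tau)\le\psi(\tau)$. Take $\bar\tau=\tau_1$.
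\end{proof}

The next theorem concerns exact powers. It is of interest mainly for $s=s_X$ and $r=r_X$.

\begin{thm}\label{thm:critical}
Let $1<s\le2\le r<\infty$. All limits are for $\tau\to0$.
\begin{enumerate}
\item If $X$ has no equivalent $s$-smooth norm, then for some equivalent norm $\limsup\rho_{F,x}^\xi(\tau)/\tau^s=\infty$ at every base point.
\item If $X$ has no equivalent $r$-convex norm, then for some equivalent norm $\liminf\delta_{F,x}^\xi(\tau)/\tau^r=0$ at every base point.
\item If $X$ has an equivalent $s$-smooth norm, exactly one of the following holds.
\begin{enumerate}
\item There are an equivalent norm and $c,\bar\tau>0$ such that $\rho_{F,x}^\xi(\tau)\ge c\tau^s$ at every base point and for all $\tau\le\bar\tau$.
\item Every continuous convex $F\colon X\to\R$ has a dense set of points $x$ with a subgradient $\xi$ such that $\rho_{F,x}^\xi(\tau)=o(\tau^s)$.
\end{enumerate}
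\item If $X$ has an equivalent $r$-convex norm, exactly one of the following holds.
\begin{enumerate}
\item There are an equivalent norm and $C,\bar\tau>0$ such that $\delta_{F,x}^\xi(\tau)\le C\tau^r$ at every base point and for all $\tau\le\bar\tau$.
\item For every continuous convex $F\colon X\to\R$ with $F(y)/\norm y\to\infty$ as $\norm y\to\infty$, each $\xi$ in a dense subset of $X^*$ is a subgradient at a point $x$ where $\delta_{F,x}^\xi(\tau)/\tau^r\to\infty$.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
Put $q=s/(s-1)$. The space $X$ has an equivalent $s$-smooth norm if and only if $X^*$ has an equivalent $q$-convex norm. We use Lemma \ref{lem:norm} with $\alpha=\frac12$ and with one of the two sets equal to $\{0\}$.

\emph{Claim} 1: Take $L\subset X^*$ from Proposition \ref{prop:unattained} with exponent $q$. Fix a base point and $A>0$. There are arbitrarily small $\eta$ with $D_L(x/2,\eta)\ge6A\eta^{1/q}$. For $\tau=\eta^{1/s}/A$, \eqref{eq:rough} gives $\rho_{F,x}^\xi(\tau)\ge A^s\tau^s$.

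\emph{Claim} 2: Take $K\subset X$ from Proposition \ref{prop:unattained}. There are arbitrarily small $\eta$ with $D_K(\xi/2,\eta)>4A\eta^{1/r}$. For $\tau=A\eta^{1/r}$, \eqref{eq:flat} gives $\delta_{F,x}^\xi(\tau)\le2A^{-r}\tau^r$.

\emph{Claim} 3: By homogeneity, the square of a norm as in (a) violates (b). So the two cases exclude each other. Now apply Proposition \ref{prop:alt} to the reflexive space $X^*$ with exponent $q$.

In case (A), normalizing and scaling gives an admissible set $L$ with $D_L(\eta)\ge c\eta^{1/q}$ for $\eta\le1$, where $c\le1$. Then \eqref{eq:rough} yields $\rho_{F,x}^\xi(\tau)\ge(c\tau/6)^s$ for $\tau\le1$.

In case (B), let $F$ be continuous and convex. Near any given point it agrees with a Lipschitz convex function on $X$, so we may assume that $F$ is Lipschitz. Then $G=F^*$ has bounded domain and $G^*=F$. By (B), a dense set of $x\in X$ has some $\xi\in\partial F(x)$ with $\delta_{G,\xi}^x(\eps)/\eps^q\to\infty$.

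Given $A>0$, we thus have $\delta_{G,\xi}^x(\eps)\ge A\eps^q$ on some interval $[0,\eps_0]$, and $\delta_{G,\xi}^x(\eps)\ge A\eps_0^{q-1}\eps$ beyond it. For $\tau\le A\eps_0^{q-1}$, \eqref{eq:dual} gives
\[
\rho_{F,x}^\xi(\tau)\le\sup_{\eps\ge0}\,[\eps\tau-A\eps^q]\le A^{1-s}\tau^s.
\]
This proves (b).

\emph{Claim} 4: The cases exclude each other as before. Apply Proposition \ref{prop:alt} to the reflexive space $X$. In case (A) we get an admissible $K$ with $D_K(\eta)\ge c\eta^{1/r}$. Then \eqref{eq:flat} gives $\delta_{F,x}^\xi(\tau)\le2(5\tau/c)^r$ for $\tau\le c/5$.

In case (B), fix $F$ as in (b) and $\xi_0\in X^*$. Choose $R$ such that $F(y)-\xi(y)>F(0)$ whenever $\norm y\ge R$ and $\norm{\xi-\xi_0}\le1$. Let $G$ equal $F$ on $2RB_X$ and $\infty$ elsewhere. If such a $\xi$ lies in $\partial G(x)$, then $\norm x<R$. Hence $\xi\in\partial F(x)$, and the moduli of $F$ and $G$ at $x$ agree for $\tau\le R$. So (B) implies (b).
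\end{proof}

For the exponent $2$ the ellipse shows that we are always in case (a). For all other exponents both cases occur.

\begin{prop}\label{prop:examples}
Let $2<r<\infty$ and $s=r/(r-1)$. In Theorem \ref{thm:critical}, the space $\ell_2(\ell_r)$ satisfies 4(a) and its dual satisfies 3(a). The space $Y=(\bigoplus_n\ell_r^n)_{\ell_2}$ satisfies 4(b) and its dual satisfies 3(b).
\end{prop}
\begin{proof}
Both spaces are $r$-convex \cite[Thm.~1.e.9]{LT}. By the preceding proof it suffices to show that (A) holds in $\ell_r$ and fails in $Y$.

Let $K=B_{\ell_r}$, $\norm\xi\le1$ and $\eta\le1$, and let $x$ maximize $\xi$ on $K$. Let $u_n$ be the unit vectors. For large $n$, both points $(1-\eta/2)x\pm(\eta/2)^{1/r}u_n$ lie in $\Sigma_K(\xi,\eta)$. This gives (A).

On $Y$ consider the square of an equivalent norm given by
\[
\Phi(y)=\sum_n\big(\norm{y_n}_r^2+\tfrac1n\norm{y_n}_2^2\big).
\]
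Fix $x$, $\xi\in\partial\Phi(x)$ and $\norm h=\tau$, and put $m_n=\norm{x_n}_r+\norm{h_n}_r$. The $n$th block contributes at least $\frac1n\norm{h_n}_r^2$ to $\Delta_\Phi^\xi(x+h,x)$. By \eqref{eq:XR} in $\ell_r$, it also contributes at least $\kappa m_n^{2-r}\norm{h_n}_r^r$, where we omit blocks with $m_n=0$. Write $x_{>k}$ and $h_{>k}$ for the tails after block $k$. H\"older's inequality gives
\[
\sum_{n>k}m_n^{2-r}\norm{h_n}_r^r\ge\norm{h_{>k}}^r\big(\norm{x_{>k}}+\tau\big)^{2-r}.
\]
One of $h_{>k}$ and $h-h_{>k}$ has norm at least $\tau/2$. Hence, for every $k$,
\[
\delta_{\Phi,x}^\xi(\tau)\ge\min\Big\{\frac{\tau^2}{4k},\ \kappa(\tau/2)^r\big(\norm{x_{>k}}+\tau\big)^{2-r}\Big\}.
\]
Letting first $\tau\to0$ and then $k\to\infty$ shows that $\delta_{\Phi,x}^\xi(\tau)/\tau^r\to\infty$ at every $x$.

Now let $K\subset Y$ be bounded. By \eqref{eq:rules} we may take it closed and convex, hence weakly compact. Lau's theorem \cite{Lau} says that a weakly compact set has a farthest point from each point of a dense set. So for some $z\in Y$, the function $\Phi(\cdot-z)$ attains its maximum over $K$ at a point $x$. For $\xi\in\partial\Phi(x-z)$ we get
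\[
\xi(x)-\xi(y)\ge\delta_{\Phi,x-z}^\xi(\norm{y-x}),\qquad y\in K.
\]
Thus $D_K(\xi,\eta)=o(\eta^{1/r})$, and the same holds for positive multiples of $\xi$. So (A) fails.
\end{proof}

\begin{rem}
By \cite{BP} and \eqref{eq:dual}, the exponents in Theorem \ref{thm:main} cannot be improved in any space. The space $Y$ above has no cotype smaller than $r$, so $r_Y=r$ and $s_{Y^*}=s$. Hence neither $o$ in that theorem can be replaced by $O$, even if the conclusion is only required up to a constant. The two spaces in Proposition \ref{prop:examples} are finitely representable in each other, so finite-dimensional subspaces do not decide between (a) and (b).

We do not know whether the norm in Theorem \ref{thm:main} can always be chosen $s_X$-smooth when $X$ has an $s_X$-smooth norm.
\end{rem}

We close with the resulting one-point counterparts of the converse statements in \cite[Thm.~4.1]{Sp}.

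\begin{cor}
Fix $p>1$ and $1<s\le2\le r<\infty$. For an equivalent norm $N$ write $F=\frac1pN^p$, and consider pairs $(x,\xi)$ with $N(x)=1$ and $\xi\in\partial F(x)$.
\begin{enumerate}
\item $X$ has an equivalent $s$-smooth norm if and only if every $N$ has a pair with $\rho_{F,x}^\xi(\tau)=O(\tau^s)$.
\item $X$ has an equivalent $r$-convex norm if and only if every $N$ has a pair with $\tau^r=O(\delta_{F,x}^\xi(\tau))$.
\item $X$ is superreflexive if and only if there is a positive function $\phi(\tau)=o(\tau)$ such that every $N$ has a pair with $\rho_{F,x}^\xi(\tau)\le\phi(\tau)$ along some sequence $\tau\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
In the first two statements, the pairs are provided by \cite{BP}, applied to $F$ and to $F^*$ respectively, together with \cite[Props.~3.6, 3.9]{Sp}. The converses are Claims 1 and 2 of Theorem \ref{thm:critical}.

If $X$ is superreflexive, the first statement shows that $\phi(\tau)=\tau^a$ works for any $1<a<s_X$. Otherwise $s_X=1$, and Theorem \ref{thm:main} applied to $2\phi$ excludes every $\phi$.
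\end{proof}

\end{document}
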